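# On the optimality of extensions in two-sender message compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sender message compression, Alice and Bob hold correlated inputs, and a receiver has to sample the two noisy messages that these inputs would generate. Anshu, Jain and Warsi showed that with one sender it is near optimal to compress a suitable *extension* of the message. We ask whether extensions also suffice for two senders. We work in the asymptotic i.i.d. setting, with vanishing error and with randomness shared only between each sender and the receiver.

For inputs of full support, we prove that extensions give the entire rate region, in single-letter form, in two regimes. The first is any fixed pair of channels, with an input distribution sufficiently close to a fixed full-support one in which the inputs are independent given the receiver's side information. The second is any fixed input distribution, with both channels sufficiently close to the identity. The converse lets the receiver run the protocol a second time, against a simulated copy of one sender.

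In general the answer is negative. For uniform bits that differ with probability $p$, and two binary symmetric channels of crossover probability $0.1$, extensions are optimal for $0.3\le p\le 0.5$ and are beaten by linear codes for $0<p\le 0.001$.

## 1 Introduction

Message compression asks how much communication a receiver needs in order to sample a random message $M$ that depends on a sender's input $X$. With one sender and shared randomness, the problem is well understood both asymptotically [7] and in the one-shot setting [1, 8]. With two senders, it is the compression problem of the simultaneous message passing model. It contains the problem of Slepian and Wolf [9] and source coding with a helper [10, 11].

Anshu, Jain and Warsi [1] gave protocols for several such networks. One of their ingredients is the *extension*: the sender compresses a pair $(M,E)$ generated from her input, and the receiver discards $E$. They proved that the best extension yields a near optimal protocol for one sender, and remarked that their multi-party protocols can be optimized in the same way. With two senders this changes even the first-order rates, because Alice's extension can help the receiver decode Bob's message. We ask whether the resulting rate region is optimal.

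Anshu and Yao [2] observed that the region without auxiliary variables is not optimal. They gave a near optimal one-shot characterization with auxiliary variables, which is a multi-letter expression when applied to many copies. The task is also a special case of multiple access channel simulation. For that problem there is an inner bound of Berger–Tung type [3, 4, 5], and there are outer bounds without cardinality bounds [4, 5]. Kurri, Ramachandran, Pillai and Prabhakaran [5] proved that the inner bound is tight when the inputs are independent given the side information. Nema, Sreekumar and Berta [6] treated independent inputs in the one-shot setting. If one input has to be reproduced exactly, the converse arguments of [10, 11, 12] are available. We know of no earlier result that determines the region for noisy messages on an open set of dependent inputs.

The difficulty is that the senders need not know what the receiver outputs. The sample of Bob's message may depend on Alice's random string, and then the Markov chains required by the usual converse fail. We use two techniques to deal with this.

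- *Running the protocol twice.* Suppose that the receiver is shown Bob's input on a random set of positions of density $\theta$, where $\theta$ measures the dependence between the inputs. He can then sample a new input for Alice, simulate her, and decode Bob's actual transmission again. This second output has the required Markov property. The chain rule supplies the revealed positions in all but a fraction $\theta$ of its terms.
- *Comparing the two outputs.* In the remaining terms we lose something whenever the two outputs differ. In all other terms, the receiver holds two valid samples of Bob's message, and if they differ he has learned more than he needed. We give an explicit condition under which this surplus covers the loss.

We start from the single-letterization used in the Berger–Tung outer bound [13, 14]. Conditioning on a variable that makes the inputs independent, so that one of them can be resampled, is familiar from parallel repetition [15]. Such variables also appear in the outer bounds of [4, 16]. Ours comes from Doeblin's decomposition of a channel (see [17]).

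### Our results

We consider the i.i.d. version of Task 3 of [1]. It is Task 2 of [1] when $Z$ is constant.

**Task: two senders, one receiver with side information.** Let $p_{XYZMN}=p_{XYZ}\,p_{M|X}\,p_{N|Y}$ be a distribution on finite sets. Alice, Bob and Charlie hold $X^k$, $Y^k$ and $Z^k$, drawn from $p_{XYZ}^{\otimes k}$. Alice and Charlie share a random string, and Bob and Charlie share an independent one. The strings may be arbitrarily long. Alice sends at most $kR_A$ bits to Charlie, Bob sends at most $kR_B$ bits, and Charlie outputs $(\hat M^k,\hat N^k)$. The error is
$$\tfrac12\big\|p_{X^kY^kZ^k\hat M^k\hat N^k}-p_{XYZMN}^{\otimes k}\big\|.$$
The rate region $\mathcal R$ is the closure of the set of pairs $(R_A,R_B)$ for which the error can be made to vanish as $k\to\infty$.

An *extension* of $M$ is a finite random variable $G=(M,E)$ obtained by passing $X$ through a channel whose first output has law $p_{M|X}$. Extensions $K=(N,F)$ of $N$ are obtained from $Y$ in the same way. Let $\mathcal R_{\rm ext}$ be the closed convex hull of the pairs that satisfy, for some $G$ and $K$,
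$$R_A\ge I(X:G|KZ),\qquad R_B\ge I(Y:K|GZ),\qquad R_A+R_B\ge I(XY:GK|Z). \tag{1}$$
The protocol of [1] shows that $\mathcal R_{\rm ext}\subseteq\mathcal R$. It is enough to let $E$ and $F$ take $|\mathcal X|$ and $|\mathcal Y|$ values (Lemma 1), so $\mathcal R_{\rm ext}$ is computable.

Our converse uses four parameters. Below, $D_{\max}$ is the max divergence and $B$ is the Bhattacharyya distance, both defined in Section 2.

**Definition 1.** Let $p_{XYZ}$ have full support.

- $\theta\in[0,1)$ is given by
$$1-\theta=\min_z\min\Big\{\sum_x\min_y p(x|y,z),\ \sum_y\min_x p(y|x,z)\Big\}.$$
- $\alpha\in(0,1]$ is given by
$$\alpha=\min\Big\{\sum_x\min_{y,z}p(x|y,z),\ \sum_y\min_{x,z}p(y|x,z)\Big\}.$$
- $\eta$ is the least nonnegative number such that all extensions satisfy $I(Y:E|MZ)\le\eta\, I(X:E|MZ)$ and $I(X:F|NZ)\le\eta\, I(Y:F|NZ)$.
- $\gamma=\max\{\gamma_A,\gamma_B\}$, where
$$\gamma_B=\max_{x,z,n,n'}\Big[\theta\, D_{\max}\big(p_{X|z,n}\,\|\,p_{X|z,n'}\big)-(1-\theta)\,B\big(p_{Y|x,z,n},\,p_{Y|x,z,n'}\big)\Big]$$
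and $\gamma_A$ is obtained by exchanging $(X,M)$ and $(Y,N)$.

Taking $n=n'$ shows that $\gamma\ge0$. Roughly, $\gamma=0$ when any two values of a message differ much more in what they say about their sender's input than in what they say about the other input.

**Theorem 1 (Converse).** *Let $p_{XYZ}$ have full support and suppose that $\eta\le\alpha$. If $(R_A,R_B)\in\mathcal R$, then $(R_A+\gamma,R_B+\gamma)\in\mathcal R_{\rm ext}$. In particular, $\mathcal R=\mathcal R_{\rm ext}$ if also $\gamma=0$.*

We always have $\eta\le\theta$ (Fact 4). If $Z$ is constant then $\alpha=1-\theta$, so the assumption $\eta\le\alpha$ holds whenever $\theta\le1/2$.

Next we identify the only way in which extensions can be beaten. Say that *the senders know the outputs* if Alice can compute $\hat M^k$, and Bob can compute $\hat N^k$, with probability tending to $1$. The proof of the following theorem needs only standard methods.

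**Theorem 2 (Senders who know the outputs).** *For every input distribution and every pair of channels, the rate region of protocols in which the senders know the outputs is $\mathcal R_{\rm ext}$.*

Finally, some hypothesis is necessary in Theorem 1. In the *binary instance*, $Z$ is constant, $X$ is a uniform bit, and $X\oplus Y$, $X\oplus M$ and $Y\oplus N$ are bits of means $p,q_A,q_B\in(0,1/2]$, independent of each other and of $X$.

**Theorem 3 (Extensions can be beaten).** *In the binary instance, fix $q_A$ and $q_B$ with $q_B<1/2$. Then $\mathcal R\ne\mathcal R_{\rm ext}$ for all sufficiently small $p>0$. If $q_A=q_B=0.1$, this holds for $0<p\le0.001$.*

### Applications of our results

The first two applications determine the whole rate region.

**Corollary 1 (Weakly dependent inputs).** *Fix any channels $p_{M|X}$ and $p_{N|Y}$. Let $p^\circ_{XYZ}$ be a full-support distribution under which $X$ and $Y$ are independent given $Z$. Then $\mathcal R=\mathcal R_{\rm ext}$ for all $p_{XYZ}$ in a neighbourhood of $p^\circ_{XYZ}$.*

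**Corollary 2 (Low-noise channels).** *Fix any full-support $p_{XYZ}$, and let $\mathcal M=\mathcal X$ and $\mathcal N=\mathcal Y$. There is $q>0$ such that $\mathcal R=\mathcal R_{\rm ext}$ whenever $p_{M|X}(x|x)\ge1-q$ and $p_{N|Y}(y|y)\ge1-q$ for all $x,y$.*

The neighbourhood in Corollary 1 depends on the channels. The next estimate depends on neither the channels nor the alphabets.

**Corollary 3 (A uniform bound).** *Let $Z$ be constant, and suppose that $\big|\frac{p(x,y)}{p(x)p(y)}-1\big|\le\rho\le\frac12$ for all $x,y$. Then Theorem 1 applies to every pair of channels, with*
$$\gamma\le 2\log e\cdot\frac{(1+\rho)^2}{(1-\rho)^5}\,\rho^4 .$$

For comparison, the saving due to extensions can be of order $\rho^2$, as the next corollary shows. Write $h$ for the binary entropy and $a*b=a(1-b)+b(1-a)$.

**Corollary 4 (Binary instance).** *In the binary instance, $\mathcal R_{\rm ext}$ is the closed convex hull of the pairs that dominate a point of one of the curves*
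$$\big(1-h(r),\ h(r*p*q_B)-h(q_B)\big),\qquad 0\le r\le q_A,$$
$$\big(h(r*p*q_A)-h(q_A),\ 1-h(r)\big),\qquad 0\le r\le q_B .$$
*It equals $\mathcal R$ if $\rho:=1-2p\le1/2$ and, for both $\sigma=1-2q_A$ and $\sigma=1-2q_B$,*
$$\rho\log\frac{1+\rho\sigma}{1-\rho\sigma}\le\frac{1-\rho}{2}\log\frac{1-\rho^2\sigma^2}{1-\sigma^2}. \tag{2}$$
*If $q_A=q_B=0.1$, these conditions hold for $0.3\le p\le0.5$.*

We do not determine $\mathcal R$ in the regime of Theorem 3. We also leave open whether the neighbourhood in Corollary 1 can be chosen independently of the channels.

### Organization

Section 2 collects notation and facts. Section 3 proves Theorems 1 and 2 and the corollaries. Section 4 proves Theorem 3. Appendix A contains the proof of Lemma 1.

## 2 Preliminaries

All sets are finite, logarithms are to base $2$, and $\|\cdot\|$ is the $\ell_1$ norm. The *distance* between distributions $P$ and $P'$ is $\frac12\|P-P'\|$. Values of $M$ and $N$ that have probability zero are discarded. We write $X-Y-Z$ for a Markov chain. For a sequence $X^k$, we write $X_S$ for its entries in a set $S\subseteq[k]$, and $X_{-i}$ for all entries except the $i$-th.

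**Definition 2.** For distributions $P,P'$ on the same set, define the following.

- Relative entropy: $D(P\|P')=\sum_xP(x)\log\frac{P(x)}{P'(x)}$.
- Max divergence: $D_{\max}(P\|P')=\max_x\log\frac{P(x)}{P'(x)}$.
- Bhattacharyya distance: $B(P,P')=-\log\sum_x\sqrt{P(x)P'(x)}$.

The first two facts are standard.

**Fact 1 (Maximal coupling).** Suppose that, given $W=w$, the law of $N'$ is at distance $d_w$ from a distribution $P_w$. One can generate from $(W,N')$ a random variable $N''$ that has law $P_w$ given $W=w$ and satisfies $\Pr\{N''\ne N'\}=\mathbb E\,d_W$.

**Fact 2 (Variational bounds).** For all conditional distributions $r$ and $s$,
$$\mathbb E\log\frac{r(X|Y,Z)}{p(X|Z)}\ \le\ I(X:Y|Z)\ \le\ \mathbb E\,D\big(p_{Y|XZ}\,\|\,s_{Y|Z}\big).$$

**Fact 3.** For all distributions $P,P',P''$,
$$D(P''\|P)+D(P''\|P')\ge2B(P,P').$$
If $P$ and $P'$ are at distance $t$, then $B(P,P')\ge\frac{\log e}{2}t^2$.

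*Proof.* The sum of the divergences equals $-2\,\mathbb E_{P''}\log(\sqrt{PP'}/P'')$, and Jensen's inequality gives the first claim. The second follows from the standard bound $\sum_x\sqrt{P(x)P'(x)}\le\sqrt{1-t^2}$. ∎

**Fact 4 (Doeblin decomposition).** Let $p_{XYZ}$ have full support. There are distributions $\mu_z$ and $\kappa_{y,z}$ on $\mathcal X$ such that
$$p_{X|y,z}=(1-\theta)\mu_z+\theta\kappa_{y,z},$$
and $p_{Y|x,z}$ has a decomposition of the same form. There is a distribution $\nu$ on $\mathcal Y$ such that $p(y|x,z)\ge\alpha\nu(y)$ for all $x,y,z$. Moreover, $\eta\le\theta$.

*Proof.* Take $\mu_z(x)$ proportional to $\min_yp(x|y,z)$, and $\nu(y)$ proportional to $\min_{x,z}p(y|x,z)$. For the last claim, note that given $Z$, the channel from $X$ to $Y$ tosses a coin and ignores its input with probability $1-\theta$. Revealing the coin gives $I(Y:E|MZ)\le\theta I(X:E|MZ)$. The bound for $F$ is symmetric. ∎

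**Fact 5 (Achievability [1]).** Every pair in $\mathcal R_{\rm ext}$ lies in the rate region of protocols in which the senders know the outputs.

This is the asymptotic form of [1, Theorem 5], applied to $G$ and $K$ and combined with time sharing. In that protocol each sender selects a sample from the shared randomness, and Charlie identifies both samples with probability tending to $1$. The inclusion $\mathcal R_{\rm ext}\subseteq\mathcal R$ also follows from [5, Theorem 1].

**Fact 6 (Mrs. Gerber's lemma [18]).** Let $X$ be a bit with $H(X|G)=h(r)$, where $r\le1/2$. If $W$ is a bit of mean $s$ independent of $(X,G)$, then $H(X\oplus W|G)\ge h(r*s)$.

**Fact 7 (Körner and Marton [19]).** Let $X^k\oplus Y^k$ have i.i.d. entries of mean $p$. For every $R>h(p)$ there are linear maps $\Lambda_k:\mathbb F_2^k\to\mathbb F_2^{\lfloor kR\rfloor}$ such that $X^k\oplus Y^k$ can be recovered from $\Lambda_kX^k$ and $\Lambda_kY^k$ with probability tending to $1$.

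We also need the supporting lines of $\mathcal R_{\rm ext}$. For $\lambda\ge1$, put
$$\Phi_A(\lambda)=\inf_G\big[I(X:G|Z)+\lambda I(Y:N|GZ)\big],\qquad \Phi_B(\lambda)=\inf_K\big[I(Y:K|Z)+\lambda I(X:M|KZ)\big].$$

**Lemma 1.** *Both of the following sets equal $\mathcal R_{\rm ext}$.*

1. *The closed convex hull of the pairs that dominate $\big(I(X:G|Z),I(Y:N|GZ)\big)$ for some $G$, or $\big(I(X:M|KZ),I(Y:K|Z)\big)$ for some $K$.*
2. *The set of pairs with $R_A+\lambda R_B\ge\Phi_A(\lambda)$ and $\lambda R_A+R_B\ge\Phi_B(\lambda)$ for all $\lambda\ge1$.*

*The infima are attained with $E$ taking at most $|\mathcal X|$ values and $F$ taking at most $|\mathcal Y|$ values.*

## 3 Proofs of our results

**Proof of Theorem 1.** Fix a protocol on $k$ copies with rates $(R_A,R_B)$ and error $\varepsilon$. Let $c=\min_{x,y,z}p(x,y,z)>0$. We write $o(1)$ for a quantity that tends to $0$ with $\varepsilon$, uniformly in $k$ and in the protocol.

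Absorb all private randomness into the two shared strings. Let $U$ be Alice's transmission together with her string, and let $V$ be Bob's transmission together with his. Given the inputs, $U$ and $V$ are independent, and their laws depend only on $X^k$ and $Y^k$ respectively. The outputs are functions
$$\hat M_i=f_i(U,V,Z^k),\qquad \hat N_i=g_i(U,V,Z^k).$$

**Reduction to one position.** Let $L\subseteq[k]$ contain each position independently with probability $\theta$, and let $J$ be uniform in $[k]$. Both are independent of each other and of the protocol. Order the positions by listing first $L$ and then its complement, each in increasing order. Let $S$ be the set of positions that precede $J$. Define
$$(X,Y,Z,\hat M,\hat N)=(X_J,Y_J,Z_J,\hat M_J,\hat N_J),$$
$$Q=(L,J,Z_{-J},X_S,Y_S),\qquad A=(U,Q),\qquad T=(A,V,\Omega).$$
Here $\Omega$ is an independent random string that is used in the next step. The triple $(X,Y,Z)$ has law $p_{XYZ}$ and is independent of $Q$. We also have
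$$A-X-(Y,Z),\qquad T-(X,Y)-Z. \tag{3}$$

The shared strings are independent of each other and of the inputs, so
$$kR_B\ge I(X^kY^k:V|UZ^k),\qquad k(R_A+R_B)\ge I(X^kY^k:UV|Z^k).$$
Apply the chain rule in the order above and average over $L$. With $\beta:=I(XY:T|AZ)$, we get
$$R_B\ge\beta,\qquad R_A+R_B\ge I(XY:T|Z)=I(X:A|Z)+\beta. \tag{4}$$

Call the position $J$ *early* if $J\in L$, and *late* otherwise. The subscripts $e$ and $\ell$ denote conditioning on these events. Since $A$ determines which one occurs,
$$\beta=\theta\beta_e+(1-\theta)\beta_\ell.$$
If $\theta=0$, all terms for early positions are to be omitted.

**The second run.** Fix symbols $x_0,y_0,z_0$. Using $\Omega$, sample a new input $X'^k$ for Alice, independently across positions:
$$X'_J=x_0,\qquad X'_j\sim\kappa_{Y_j,Z_j}\ \text{ for } j\in L\setminus\{J\},\qquad X'_j\sim\mu_{Z_j}\ \text{ for } j\notin L\cup\{J\}.$$
Run Alice's encoder on $X'^k$ with a fresh string, also taken from $\Omega$, to obtain $U'$. Put
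$$N'=g_J(U',V,Z^k).$$

Let $P_i(\cdot|x^k,y^k,z^k)$ be the law of $\hat N_i$ given the inputs, and let $d_i(x^k,y^k,z^k)$ be its distance from $p_{N|Y=y_i}$. The error guarantee gives $\mathbb E\,d_i(X^k,Y^k,Z^k)\le\varepsilon$ for each $i$. By Fact 1, we can generate $N^{\rm r}$ from $(J,X^k,Y^k,Z^k,\hat N)$ so that
$$(X,Y,Z,N^{\rm r})\sim p_{XYZN},\qquad \Pr\{N^{\rm r}\ne\hat N\}\le\varepsilon. \tag{5}$$

Now condition on $W=(J,L,X^k,Y^k,Z^k,U,X'^k)$. Then $U'$ and $V$ are independent, and they are distributed as in the protocol on inputs $X'^k$ and $Y^k$. Hence $N'$ has law $P_J(\cdot|X'^k,Y^k,Z^k)$ given $W$.

Given only $J=i$, the triples $(X'_j,Y_j,Z_j)$ are independent. By Fact 4, those with $j\ne i$ have law $p_{XYZ}$. The law of $(X'^k,Y^k,Z^k)$ is therefore pointwise at most $c^{-1}p_{XYZ}^{\otimes k}$, and so
$$\mathbb E\,d_J(X'^k,Y^k,Z^k)\le\varepsilon/c.$$
By Fact 1, we can generate $N^{\rm f}$ from $(J,X'^k,Y^k,Z^k,N')$ so that it has law $p_{N|Y}$ given $W$. Since $A$ is a function of $W$,
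$$(A,X,Y,Z,N^{\rm f})\sim p_{AXYZ}\,p_{N|Y},\qquad \Pr\{N^{\rm f}\ne N'\}\le\varepsilon/c. \tag{6}$$

Thus $N^{\rm r}$ and $N^{\rm f}$ are corrected versions of the real and the fictitious output. Their construction depends on $L$ only through $L\setminus\{J\}$. Consequently,
$$(X,Y,Z,\hat M,\hat N,N',N^{\rm r},N^{\rm f})\ \text{ is independent of the event }\{J\in L\}. \tag{7}$$

**Late positions.** If $J$ is late, then $L\subseteq S$, so $Y_L$ is part of $Q$. Both $\hat N$ and $N'$ are then functions of $(T,Z)$. Put $T^+=(T,N^{\rm r},N^{\rm f})$. By (5)–(7) and Fano's inequality, $H_\ell(T^+|TZ)=o(1)$. The chain rule gives
$$\beta_\ell+o(1)\ \ge\ I_\ell(XY:T^+|AZ)\ \ge\ I_\ell(Y:N^{\rm f}|AZ)+I_\ell(Y:T^+|AXZN^{\rm f}).$$
By (3) and (6), the last term equals
$$H(Y|XZN)-H_\ell(Y|XZT^+).$$

Conditioned on $J$ being late, both $(X,Y,Z,N^{\rm r})$ and $(X,Y,Z,N^{\rm f})$ have law $p_{XYZN}$. This difference of entropies is therefore equal to each of
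$$\mathbb E_\ell\,D\big(p_{Y|XZT^+}\,\|\,p_{Y|X,Z,N=N^{\rm r}}\big)\qquad\text{and}\qquad \mathbb E_\ell\,D\big(p_{Y|XZT^+}\,\|\,p_{Y|X,Z,N=N^{\rm f}}\big).$$
Average these two expressions and apply Fact 3. By (7), we may then drop the conditioning in the expectation, which yields
$$\beta_\ell\ \ge\ I_\ell(Y:N^{\rm f}|AZ)+\mathbb E\,B\big(p_{Y|X,Z,N=N^{\rm r}},\,p_{Y|X,Z,N=N^{\rm f}}\big)-o(1). \tag{8}$$

**Early positions.** The real output $\hat N$ is still a function of $(T,Z)$. Put $\delta=I_e(X:T|AYZ)$. Fano's inequality and the chain rule give
$$\beta_e+o(1)\ \ge\ I_e(XY:TN^{\rm r}|AZ)\ \ge\ I_e(Y:N^{\rm r}|AZ)+\delta. \tag{9}$$

Define $\pi(n|a,z)=\sum_yp(y|a,z)\,p(n|y)$. Apply Fact 2 with $r(y|n,a,z)=p(y|a,z)p(n|y)/\pi(n|a,z)$, and use (6), to get
$$I_e(Y:N^{\rm r}|AZ)\ge\mathbb E_e\log\frac{p_{N|Y}(N^{\rm r}|Y)}{\pi(N^{\rm r}|A,Z)},\qquad I_e(Y:N^{\rm f}|AZ)=\mathbb E_e\log\frac{p_{N|Y}(N^{\rm f}|Y)}{\pi(N^{\rm f}|A,Z)}.$$
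By (3) and Bayes' rule,
$$\frac{\pi(n|a,z)}{p(n|z)}=\sum_x\frac{p(x|a,z)}{p(x|z)}\,p(x|z,n).$$
It follows that for all $a,z,n,n'$,
$$\log\frac{\pi(n|a,z)}{\pi(n'|a,z)}\le\log\frac{p(n|z)}{p(n'|z)}+D_{\max}\big(p_{X|z,n}\,\|\,p_{X|z,n'}\big).$$

Substitute $n=N^{\rm r}$ and $n'=N^{\rm f}$, and take expectations. By (5)–(7), the terms involving $p_{N|Y}$ cancel, and so do those involving $p_{N|Z}$. With (9), we obtain
$$\beta_e\ \ge\ I_e(Y:N^{\rm f}|AZ)+\delta-\mathbb E\,D_{\max}\big(p_{X|Z,N=N^{\rm r}}\,\|\,p_{X|Z,N=N^{\rm f}}\big)-o(1). \tag{10}$$

The expectations in (8) and (10) are over the same joint law of $(X,Z,N^{\rm r},N^{\rm f})$. Add the two inequalities with weights $1-\theta$ and $\theta$. The definition of $\gamma$ gives
$$\beta\ \ge\ I(Y:N^{\rm f}|AZ)+\theta\delta-\gamma-o(1). \tag{11}$$

**Construction of the extension.** The variable $A$ is generated from $X$, but it need not contain a sample of $M$. We enlarge it by means of the following channel. On input $x$, draw $A$ from $p_{A|X=x}$, and continue according to the position recorded in $A$.

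- If it is late, simulate Bob as we simulated Alice above. That is, set $Y'_J=y_0$, and sample the other entries of $Y'^k$ from $(L,X_L,Z_{-J})$ using the decomposition of $p_{Y|x,z}$. Encode $Y'^k$ with a fresh string to get $V'$. Let $M'$ be the value of $f_J$ on $U$, $V'$ and $Z_{-J}$, with $z_0$ in position $J$. Put $G'=(A,M')$.
- If it is early, draw $\tilde Y$ from the distribution $\nu$ of Fact 4, and then draw $\tilde T$ from $p_{T|A,X=x,Y=\tilde Y}$. Let $M'$ be the value of $f_J$ on the $U$, $V$ and $Z_{-J}$ recorded in $\tilde T$, with $z_0$ in position $J$. Put $G'=(A,\tilde Y,\tilde T)$.

In the late case, the conditional law of $M'$ is $p_{\hat M|x,y_0,z_0}$, by Fact 4. In the early case it is $\sum_y\nu(y)\,p_{\hat M|x,y,z_0}$, by (3) and (7). Every $p_{\hat M|x,y,z}$ is within distance $\varepsilon/c$ of $p_{M|X=x}$. By Fact 1, we can generate $M$ from $(X,M')$ with conditional law exactly $p_{M|X}$ and with $\Pr\{M\ne M'\}\le\varepsilon/c$. Then $G=(M,G')$ is an extension of $M$, and $H(M|G')=o(1)$.

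In the late case, $G'$ is generated from $A$ alone, so $I_\ell(X:G'|AZ)=0$. In the early case, $\tilde Y$ is independent of $(A,X,Z)$. Facts 2 and 4 give
$$\begin{aligned}
I_e(X:G'|AZ)&=I_e(X:\tilde T|A\tilde YZ)\\
&\le\sum_{a,x,y,z}p_e(a,x,z)\,\nu(y)\,D\big(p_{T|a,x,y}\,\|\,p_{T|a,y,z}\big)\\
&\le\frac1\alpha\sum_{a,x,y,z}p_e(a,x,z)\,p(y|x,z)\,D\big(p_{T|a,x,y}\,\|\,p_{T|a,y,z}\big)=\frac\delta\alpha ,
\end{aligned}$$
where the last equality uses (3). Therefore
$$I(X:G|Z)\le I(X:A|Z)+\theta\delta/\alpha+o(1). \tag{12}$$

Let $N$ be generated from $Y$ by $p_{N|Y}$. Since $G$ contains $A$, equation (6) shows that
$$I(Y:N|GZ)=H(N|GZ)-H(N|Y)\le I(Y:N^{\rm f}|AZ). \tag{13}$$

**Combining the bounds.** For each fixed $\lambda\ge1$, equations (4) and (11)–(13) give
$$\begin{aligned}
R_A+\lambda R_B&\ge I(X:A|Z)+\lambda\beta\\
&\ge I(X:G|Z)+\lambda I(Y:N|GZ)+(\lambda-1/\alpha)\theta\delta-\lambda\gamma-o(1).
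\end{aligned}$$
Letting $\varepsilon\to0$, we find that every pair in $\mathcal R$ satisfies
$$R_A+\lambda(R_B+\gamma)\ge\Phi_A(\lambda) \tag{14}$$
for all $\lambda\ge1/\alpha$.

It remains to prove (14) for $1\le\lambda\le1/\alpha$. Put $\Psi(\lambda)=I(X:M|Z)+\lambda I(Y:N|MZ)$. For any extension $G=(M,E)$,
$$\begin{aligned}
I(X:G|Z)+\lambda I(Y:N|GZ)-\Psi(\lambda)&=I(X:E|MZ)-\lambda I(N:E|MZ)\\
&\ge(1-\lambda\eta)\,I(X:E|MZ).
\end{aligned}$$
Since $\eta\le\alpha$, we get $\Phi_A=\Psi$ on $[1,1/\alpha]$. Both sides of (14) are thus affine on this interval, and only the endpoint $\lambda=1$ is left to check. By (4) and continuity of mutual information,
$$R_A+R_B\ge I(XY:\hat M\hat N|Z)\ge I(XY:MN|Z)-o(1)=\Psi(1)-o(1).$$

Hence (14) holds for all $\lambda\ge1$. By symmetry, $\lambda(R_A+\gamma)+R_B\ge\Phi_B(\lambda)$ for all $\lambda\ge1$ as well. The theorem follows from Lemma 1. ∎

**Proof of Theorem 2.** Achievability is Fact 5. For the converse, take $L=\emptyset$ in the reduction above. Equations (3) and (4) do not need full support. Let $M^\circ$ and $N^\circ$ be the senders' copies of $\hat M_J$ and $\hat N_J$. Let $\varepsilon$ bound both the error and the probability that a copy is wrong.

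We have $(A,M^\circ)-X-(Y,Z)$, and the law of $M^\circ$ given $X$ is on average within distance $2\varepsilon$ of $p_{M|X}$. Correct it to $M$ by Fact 1, so that $G=(M,A)$ is an extension.

The law of $N^\circ$ given $(J,X^k,Y^k,Z^k,U,M)$ depends only on $(J,Y^k)$, and is on average within distance $2\varepsilon$ of $p_{N|Y}$. Correct it to $N$ by Fact 1, so that $N$ has law $p_{N|Y}$ given $(G,X,Y,Z)$.

Fano's inequality gives $H(MN|TZ)=o(1)$. Hence, by (4),
$$R_B+o(1)\ge I(XY:MN|AZ)\ge I(Y:N|GZ),$$
$$R_A+R_B+o(1)\ge I(XY:GN|Z)=I(X:G|Z)+I(Y:N|GZ).$$
In the limit, $R_A+\lambda R_B\ge\Phi_A(\lambda)$ for all $\lambda\ge1$. Symmetry and Lemma 1 finish the proof. ∎

**Proof of Corollary 1.** As $p_{XYZ}\to p^\circ_{XYZ}$, we have $\theta\to0$, while $\alpha$ tends to a positive limit. So $\eta\le\theta\le\alpha$ near $p^\circ_{XYZ}$.

Consider a pair $n,n'$ in the definition of $\gamma_B$. If the functions $y\mapsto p(n|y)$ and $y\mapsto p(n'|y)$ are proportional, then both terms vanish. Otherwise, full support implies that under $p^\circ_{XYZ}$ the distributions $p_{Y|x,z,n}$ and $p_{Y|x,z,n'}$ differ for every $x,z$. Near $p^\circ_{XYZ}$, their Bhattacharyya distance stays bounded away from zero, and the max divergence stays bounded. Since $\theta\to0$, the expression is eventually negative. Thus $\gamma_B=0$ near $p^\circ_{XYZ}$, and likewise $\gamma_A=0$. ∎

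**Proof of Corollary 2.** The numbers $\theta<1$, $\alpha>0$ and $c=\min p(x,y,z)$ do not depend on the channels. Since $p(x|z,n)\ge c$, the max divergence in $\gamma_B$ is at most $\log(1/c)$. As $q\to0$, the distribution $p_{Y|x,z,n}$ tends uniformly to the point mass at $n$. So the Bhattacharyya distance tends to infinity for $n\ne n'$. Hence $\gamma_B=0$ for small $q$, and likewise $\gamma_A=0$.

We now show that $\eta\to0$. Fix $m,z$ and let $P=p_{X|m,z}$. It has an atom of mass at least $1-b$, where $b\to0$ uniformly as $q\to0$. Let $P'$ be at distance $t$ from $P$. Choose a set that has $P$-probability $u$ and $P'$-probability $u+t$. Since $\min\{u,1-u\}\le b$, data processing gives
$$\frac{D(P'\|P)}{\log e}\ge\int_0^t\frac{(t-s)\,ds}{(u+s)(1-u-s)}\ge\int_0^t\frac{t-s}{b+s}\,ds\ge t^2\int_0^1\frac{1-v}{b+v}\,dv.$$
The last integral tends to infinity as $b\to0$.

All entries of the channel $p_{Y|X,z}$ are at least $c$. Bounding relative entropy by the $\chi^2$ divergence, the images of $P'$ and $P$ under this channel have relative entropy at most $(4t^2/c)\log e$. Apply both estimates to $P'=p_{X|m,z,e}$ and average. This gives $I(Y:E|MZ)\le\eta_qI(X:E|MZ)$ with $\eta_q\to0$. The same argument applies to $F$, so $\eta\le\alpha$ for small $q$. ∎

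**Proof of Corollary 3.** Put $w(x,y)=\frac{p(x,y)}{p(x)p(y)}$. Since $w\ge1-\rho$, we have $\theta\le\rho\le1/2$, and Theorem 1 applies. Let $t$ be the distance between $p_{Y|n}$ and $p_{Y|n'}$. From $p(x|n)/p(x)=\sum_yp(y|n)w(x,y)$ we get
$$D_{\max}(p_{X|n}\|p_{X|n'})\le\frac{2\rho t}{1-\rho}\log e.$$

Reweighting two distributions $P,P'$ by a positive function $v$, and normalizing, increases their distance by a factor of at most $\max v/\min v$. Indeed, if $\mathbb E_Pv\ge\mathbb E_{P'}v$, the new distance is at most $\sum v\,(P-P')_+/\mathbb E_Pv$.

The distribution $p_{Y|n}$ is obtained from $p_{Y|x,n}$ by reweighting with $1/w(x,\cdot)$. So $p_{Y|x,n}$ and $p_{Y|x,n'}$ are at distance at least $t(1-\rho)/(1+\rho)$. By Fact 3,
$$\frac{\gamma_B}{\log e}\le\max_{t\ge0}\Big[\frac{2\rho^2t}{1-\rho}-\frac{(1-\rho)^3t^2}{2(1+\rho)^2}\Big]=\frac{2(1+\rho)^2\rho^4}{(1-\rho)^5}.$$
The same bound holds for $\gamma_A$. ∎

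**Proof of Corollary 4.** Any extension $G$ has $H(X|G)=h(r)$ for some $r\le q_A$. Then $I(X:G)=1-h(r)$, and Fact 6 gives
$$I(Y:N|G)\ge h(r*p*q_B)-h(q_B).$$
Equality holds if $E$ is obtained from $X$ by a binary symmetric channel of crossover probability $r$, and $M$ is obtained from $E$ by a further such channel. The same applies to $K$, so Lemma 1 gives the stated form of $\mathcal R_{\rm ext}$.

Here $\theta=\rho$. For $n\ne n'$ and $\sigma=1-2q_B$, direct calculation gives
$$D_{\max}(p_{X|n}\|p_{X|n'})=\log\frac{1+\rho\sigma}{1-\rho\sigma},\qquad B(p_{Y|x,n},p_{Y|x,n'})=\frac12\log\frac{1-\rho^2\sigma^2}{1-\sigma^2}.$$
Thus (2) says that $\gamma=0$, and Theorem 1 applies because $\theta\le1/2$.

The left side of (2) increases with $\rho$ and the right side decreases. At $\sigma=0.8$ and $\rho=0.4$, they are $0.265\ldots$ and $0.274\ldots$ in natural units. This covers $0.3\le p\le0.5$. ∎

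## 4 Suboptimality for strongly correlated inputs

By Theorem 2, a protocol that beats every extension must leave some sender uncertain about the output. We construct one in which Alice supplies the noise of Bob's channel. Wagner, Kelly and Altuğ [20] showed that sources with a nearly common component can defeat the Berger–Tung bound in lossy source coding. Algebraic codes have been used for distributed channel simulation in [21]. In our example the receiver wants only a separate noisy copy of each input.

**Proof of Theorem 3.** Let $\tilde M$ be obtained from $X$ by a binary symmetric channel of crossover probability $q_B$, independently of $M$ given $X$. Put $I_0=I(X:M\tilde M)$. Both channels are noisy, so $I_0<1$. This number does not depend on $p$.

**The protocol.** Alice and Charlie simulate the channel from $X$ to $(M,\tilde M)$, at a rate arbitrarily close to $I_0$ (Fact 5 with one sender). In addition, Alice sends $\Lambda_kX^k$ and Bob sends $\Lambda_kY^k$, as in Fact 7. Charlie recovers $X^k\oplus Y^k$ and outputs
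$$\hat M^k=M^k,\qquad \hat N^k=\tilde M^k\oplus X^k\oplus Y^k.$$

Up to vanishing error, $\hat N^k\oplus Y^k=\tilde M^k\oplus X^k$ has i.i.d. entries of mean $q_B$ and is independent of $(X^k,Y^k,M^k)$. Hence
$$\big(I_0+h(p),\ h(p)\big)\in\mathcal R. \tag{15}$$

**Comparison with extensions.** The proof of Corollary 4 shows that, for every $p$,
$$\Phi_A(\lambda)\ge\min_{0\le r\le q_A}\Big[1-h(r)+\lambda\big(h(r*q_B)-h(q_B)\big)\Big]. \tag{16}$$
Since $q_B<1/2$, the right side tends to $1$ as $\lambda\to\infty$. Fix $\lambda$ for which it exceeds $I_0$. For sufficiently small $p$,
$$I_0+(1+\lambda)h(p)<\Phi_A(\lambda).$$
By Lemma 1, the pair in (15) then lies outside $\mathcal R_{\rm ext}$.

For $q_A=q_B=0.1$, take $\lambda=7$. If $r\le0.02$, the bracket in (16) is at least $1-h(0.02)>0.85$. If $0.02\le r\le0.1$, it is at least
$$1-h(0.1)+7\big(h(0.116)-h(0.1)\big)>0.87.$$
On the other hand, $I_0=1+h(0.18)-2h(0.1)<0.743$, and $8h(p)<0.092$ for $p\le0.001$. Their sum is below $0.85$. ∎

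**Remark.** For full-support inputs, the general inner bound of [3, 4, 5] equals $\mathcal R_{\rm ext}$ on our task. That bound allows any auxiliary variables $U_1,U_2$, generated from $X$ and $Y$, from which a decoder with side information produces $(M,N)$. Run this decoder on $U_1$, a fresh copy of $U_2$ generated from $y_0$, and side information $z_0$. The first output has law $p_{M|X}$, and appending it to $U_1$ changes none of the rates. The same applies to $U_2$. So Theorems 1 and 3 also give cases of tightness and of strictness for that bound.

## References

[1] A. Anshu, R. Jain and N. A. Warsi, "A unified approach to source and message compression," arXiv preprint, July 2017.

[2] A. Anshu and P. Yao, "On the compression of messages in the multi-party setting," arXiv:1808.06449.

[3] F. Haddadpour, M. H. Yassaee, S. Beigi, A. Gohari and M. R. Aref, "Simulation of a channel with another channel," arXiv:1305.5901.

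[4] T. A. Atif, A. Padakandla and S. S. Pradhan, "Source coding for synthesizing correlated randomness," arXiv:2004.03651.

[5] G. R. Kurri, V. Ramachandran, S. R. B. Pillai and V. M. Prabhakaran, "Multiple access channel simulation," arXiv:2102.12035.

[6] A. Nema, S. Sreekumar and M. Berta, "One-shot multiple access channel simulation," arXiv:2410.17198.

[7] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, 2002.

[8] M. Braverman and A. Rao, "Information equals amortized communication," *Proc. FOCS*, 2011.

[9] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[10] A. D. Wyner, "On source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1975.

[11] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, 1975.

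[12] T. Berger and R. W. Yeung, "Multiterminal source encoding with one distortion criterion," *IEEE Trans. Inf. Theory*, 1989.

[13] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978.

[14] S.-Y. Tung, *Multiterminal Source Coding*, Ph.D. thesis, Cornell University, 1978.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[16] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, 2008.

[17] M. Raginsky, "Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory*, 2016.

[18] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

[19] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

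[20] A. B. Wagner, B. G. Kelly and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, 2011.

[21] T. A. Atif, A. Padakandla and S. S. Pradhan, "Synthesizing correlated randomness using algebraic structured codes," *Proc. ISIT*, 2021.

[22] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

## A Deferred proofs

**Proof of Lemma 1.** Call the two sets $\mathcal C_1$ and $\mathcal C_2$. Taking $K=N$ or $G=M$ in (1) shows that $\mathcal C_1\subseteq\mathcal R_{\rm ext}$.

If a pair satisfies (1) and $\lambda\ge1$, then
$$\begin{aligned}
R_A+\lambda R_B&\ge I(XY:GK|Z)+(\lambda-1)I(Y:K|GZ)\\
&=I(X:G|Z)+\lambda I(Y:K|GZ)\ \ge\ \Phi_A(\lambda).
\end{aligned}$$
The inequality for $\Phi_B$ is symmetric. Since $\mathcal C_2$ is closed and convex, $\mathcal R_{\rm ext}\subseteq\mathcal C_2$.

Now suppose that a pair $R$ lies outside $\mathcal C_1$. There is a vector $w$ with $w\cdot R<\inf_{R'\in\mathcal C_1}w\cdot R'$. Its entries are nonnegative, because $\mathcal C_1$ is closed under increasing either coordinate. As $\mathcal C_1$ lies in the nonnegative quadrant, we can increase both entries slightly and keep the strict inequality. After scaling, $w=(1,\lambda)$ or $w=(\lambda,1)$ with $\lambda\ge1$. The infimum is then at most $\Phi_A(\lambda)$ or $\Phi_B(\lambda)$ respectively, so $R\notin\mathcal C_2$. Hence $\mathcal C_2\subseteq\mathcal C_1$.

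For the cardinality bound, let $\varphi(P)$ be the value of $\lambda H(N|Z)-H(X|Z)$ under the distribution $P(x)\,p(y,z|x)\,p(n|y)$. Then
$$I(X:G|Z)+\lambda I(Y:N|GZ)=H(X|Z)-\lambda H(N|Y)+\sum_{m,e}p(m,e)\,\varphi(p_{X|m,e}).$$
Choosing $E$ amounts to writing each $p_{X|m}$ as a mixture of distributions $p_{X|m,e}$. The graph of the continuous function $\varphi$ is a compact connected subset of $\mathbb R^{|\mathcal X|}$. Its convex hull is compact, and by the Fenchel–Eggleston theorem [22, Appendix A] each point of the hull is a mixture of at most $|\mathcal X|$ points of the graph. For each $m$, the minimum is therefore attained with at most $|\mathcal X|$ values of $e$. The argument for $F$ is the same. ∎
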